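# Limits of Acceleration of the AOR Method for the Linear Complementarity Problem by Generalised Hadjidimos Preconditioners That Yield H-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalised Hadjidimos preconditioner may turn an M-matrix into an H-matrix that is not an M-matrix. We study how much this can accelerate the projected AOR method with $0\le r\le w\le1$, $w>0$. Let $w\varepsilon$ be the spectral gap given by the Milaszewicz preconditioner. For problems of order at most $n$ with a positive solution, the gap can be enlarged by a factor $(1+o(1))/(1-\varepsilon^{2/n})$ and no more, as $\varepsilon\to0$ with $n=o(\varepsilon^{-1}\ln(1/\varepsilon))$. The exact threshold for a nilpotent Gauss-Seidel matrix is also found. If one preconditioner must serve all nondegenerate right-hand sides with positive first entry, the factor stays bounded when $n$ is polynomial in $1/\varepsilon$, and its supremum tends to $1$ when $n=\varepsilon^{-o(1)}$.

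**AMS subject classifications:** 65F08, 65F10, 90C33

**Key words:** Linear complementarity problem, generalised Hadjidimos preconditioner, PGAOR, H-matrix, lower bound.

## 1. Introduction

Let $A$ be a nonsingular M-matrix with unit diagonal. Classical iterations for the system

$$Ax=b$$

can be accelerated by adding multiples of the first equation to the others, that is, by a preconditioner

$$P=\begin{pmatrix}1&0\\ s&I\end{pmatrix},\qquad s=(s_2,\dots,s_n)^\top. \tag{1.1}$$

Milaszewicz [15] took $s_i=-a_{i1}$, and Hadjidimos, Noutsos and Tzoumas [4] took $s_i=-\alpha_ia_{i1}$. The **generalised Hadjidimos preconditioner** of Liu and Li [12] has $s_i=-\gamma_ia_{i1}-\beta_i$, so $s$ may be any real vector. Following Ref. [10], they applied it to the linear complementarity problem

$$x\ge0,\qquad Ax-f\ge0,\qquad x^\top(Ax-f)=0, \tag{1.2}$$

with $f_1>0$, and obtained a preconditioned generalised AOR method (PGAOR). The hypotheses of their theorems amount to $0\le s_i\le-a_{i1}$. Then $PA$ is an M-matrix and the AOR spectral radius does not increase.

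Further preconditioners for (1.2) appear in Refs. [2,3,14]. For linear systems, Song [16, Theorem 3.2] obtains the same comparison for every nonnegative $P$ with unit diagonal such that $PA$ is a Z-matrix. Less is known when the sign pattern is lost. For a superdiagonal preconditioner, Kohno et al. [8] observed gains from parameters larger than one, and Kotakemori et al. [9] proved convergence on a range where the H-matrix property persists. Liu and Li end their experiments by reporting faster convergence when $PA$ is an H-matrix but not an M-matrix, and leave this for later study. We know of no earlier bound on the size of this effect, nor of a family in which it is unbounded.

In this paper we allow every $s$ for which $PA$ is an H-matrix, with scalar AOR parameters $0\le r\le w\le1$, $w>0$. The benchmark is the Milaszewicz choice, which is the best one that keeps an M-matrix. Write its spectral radius as $1-w\varepsilon$, put $\Lambda=\ln(1/\varepsilon)$, and call the factor by which the gap $w\varepsilon$ is enlarged the *gain*. We prove the following for $n\ge3$.

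1) For problems with a positive solution, the supremum of the gain in order at most $n$ is $(1+o(1))/(1-\varepsilon^{2/n})$, as $\varepsilon\to0$ with $n=o(\Lambda/\varepsilon)$.

2) The Gauss-Seidel matrix can be made nilpotent for some $A$ of order $n$ if and only if $(1-\varepsilon)^{n-2}<1/(2n-3)$.

3) If $s$ is independent of $f$, the gain in the worst-case rate over nondegenerate problems is at most $(1+34\ln(n\Lambda)/\Lambda)^2$, provided that $n\le\varepsilon^{-p}$ with $p$ fixed and $\varepsilon$ is small. For Gauss-Seidel and $3\Lambda\le n\le\Lambda^p$, its supremum is $1+\Theta(\ln\Lambda/\Lambda)$.

Thus for $n\approx\Lambda^2$ the gain can tend to infinity on problems with a positive solution, while the worst-case gain is at most $1+o(1)$.

Section 2 gives the notation and the method, and Section 3 analyses its convergence. The comparison theorems are in Section 4, and the examples for their sharpness in Section 5. Section 6 concludes.

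## 2. Preliminaries and the PGAOR

Inequalities, absolute values and positive parts $x_+$ are entrywise, and $x_-=(-x)_+$. The principal submatrix of $Z$ on an index set $J$ is $Z_J$, and an empty determinant equals $1$. A Z-matrix has nonpositive off-diagonal entries, and an M-matrix is a Z-matrix with a nonnegative inverse. The comparison matrix $\langle Z\rangle$ has entries $|z_{ii}|$ and $-|z_{ij}|$, $i\ne j$. If it is an M-matrix, $Z$ is an H-matrix.

**Lemma 2.1.** [1,5] *Let $Z$ be a Z-matrix.*

1) *$Z$ is an M-matrix if and only if $Zy>0$ for some $y>0$. If $Z=M-N$ with $M^{-1}\ge0$ and $N\ge0$, this is also equivalent to $\rho(M^{-1}N)<1$.*
2) *If $z_{11}>0$, then $Z$ is an M-matrix if and only if the Schur complement of $z_{11}$ is one.*
3) *If $Z$ is an M-matrix, so is $Z_J$, and $(Z_J)^{-1}\le(Z^{-1})_J$. Every Z-matrix $Z'\ge Z$ is then an M-matrix, with $Z'^{-1}\le Z^{-1}$ and $\det Z'\ge\det Z>0$.*

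**Lemma 2.2.** [13] *For any square matrix $Z$,*

$$(\operatorname{adj}Z)_{ij}=\sum_\Gamma\ \det Z_{\Gamma^c}\prod_{(k,l)\in\Gamma}(-z_{kl}).$$

*Here $\Gamma$ runs over the simple paths from $i$ to $j$ (the trivial path if $i=j$), and $\Gamma^c$ is the set of indices not on $\Gamma$.*

Fix $0\le r\le w\le1$ with $w>0$, and put $\ell=\ell(z)=r+(1-r)z$. For $Z=D-L-U$, with $D$ diagonal and $L$, $U$ strictly lower and upper triangular, let

$$Z[z]=D-\ell L-zU.$$

If $D$ is invertible, the AOR matrix of $Z$ is

$$\mathcal L(Z)=(1-w)I+wT(Z),\qquad T(Z)=(D-rL)^{-1}\big((1-r)L+U\big),$$

and

$$\det Z[z]=\det D\,\det(I-zT(Z)). \tag{2.1}$$

For an H-matrix we have $|T(Z)|\le T(\langle Z\rangle)$, so $\rho(T(Z))<1$.

Throughout, $A$ is an M-matrix with unit diagonal. Write

$$A=\begin{pmatrix}1&-u^\top\\-v&A_{22}\end{pmatrix},\qquad \hat A=A_{22}-vu^\top,\qquad s=v+t,$$

where the trailing blocks are indexed by $2,\dots,n$. Then $\hat A$ is an M-matrix, and

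$$\tilde A=PA=\begin{pmatrix}1&-u^\top\\ t&\hat A-tu^\top\end{pmatrix}=\tilde D-\tilde L-\tilde U.$$

The Milaszewicz preconditioner is $t=0$. We call $t$ **admissible** if $\tilde A$ is an H-matrix. With scalar parameters, and signs matched to (1.2), the method of Ref. [12] is as follows.

**Algorithm 2.1.** PGAOR

1) Choose $x^0\in\mathbb R^n$.
2) For $k=0,1,\dots$, compute in the natural order the components of

$$x^{k+1}=\Big(x^k+\tilde D^{-1}\big[r\tilde L(x^{k+1}-x^k)-w(\tilde Ax^k-Pf)\big]\Big)_+.$$

## 3. Convergence Analysis

We first separate the part of $tu^\top$ that spoils the sign pattern. Define

$$Y_{ii}=(t_i)_-u_i,\qquad Y_{ij}=\min\{(t_i)_-u_j,\,|\hat a_{ij}|\}\quad(i\ne j),$$

$$X=tu^\top+Y,\qquad F=|X|=|t|u^\top-Y,\qquad V=\hat A+Y.$$

Since $V\ge\hat A$ is a Z-matrix, it is an M-matrix.

**Lemma 3.1.** *The vector $t$ is admissible if and only if $\hat A-2F$ is an M-matrix. In that case $\tilde A$ has positive diagonal, and*

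$$u^\top\hat A^{-1}t_+<\tfrac12. \tag{3.1}$$

*For $t\ge0$, condition (3.1) is also sufficient.*

*Proof.* The Schur complement of the first entry of $\langle\tilde A\rangle$ is $\langle\hat A-tu^\top\rangle-|t|u^\top$. If some $\hat a_{ii}-t_iu_i\le0$, both this matrix and $\hat A-2F$ have a negative diagonal entry. Otherwise the two matrices coincide, as one checks separately in rows with $t_i\ge0$ and $t_i<0$. Finally, $F\ge t_+u^\top$, with equality for $t\ge0$, and $\hat A-2t_+u^\top$ is an M-matrix exactly when (3.1) holds. □

A solution $x^*$ of (1.2) is *nondegenerate* if $x^*+(Ax^*-f)>0$. The equivalence and convergence arguments in the next proof are those of Refs. [10–12].

**Theorem 3.1.** *Let $t$ be admissible and $f_1>0$. Then Algorithm 2.1 converges to the solution $x^*$ of (1.2). If $x^*$ is nondegenerate with support $J$, then*

$$\sup_{x^0}\ \limsup_{k\to\infty}\|x^k-x^*\|^{1/k}=\rho(\mathcal L(\tilde A_J)).$$

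*Every set $J\ni1$ arises in this way for some $f$ with $f_1>0$.*

*Proof.* The original and preconditioned problems have the same first row, which forces $x_1\ge f_1>0$. At a solution of either problem the first residual therefore vanishes, so the two residual vectors agree. Hence the problems are equivalent.

The errors $e^k=x^k-x^*$ satisfy $|e^{k+1}|\le\mathcal L(\langle\tilde A\rangle)|e^k|$, because $x\mapsto x_+$ is entrywise nonexpansive. Thus $e^k\to0$.

In the nondegenerate case, the argument of the projection tends to a vector that is positive on $J$ and negative elsewhere. So eventually $e^k$ vanishes outside $J$, and $e_J^{k+1}=\mathcal L(\tilde A_J)e_J^k$. This holds from the start for every sufficiently small $e^0$ supported on $J$, which gives the rate.

Given $J\ni1$, take $x^*\ge0$ with support $J$ and $x_1^*$ large. Let $f=Ax^*-y$, where $y\ge0$ has the complementary support. □

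**Definition 3.1.** The *gap* of $A$ is $\varepsilon=1-\rho(T(\hat A))$, and we assume $\varepsilon<1$. The *gain* and the *worst-case gain* of an admissible $t$ are

$$g=\frac{1-\rho(\mathcal L(\tilde A))}{w\varepsilon},\qquad g^*=\frac{1-\max_{J\ni1}\rho(\mathcal L(\tilde A_J))}{w\varepsilon}.$$

For $n\ge3$, let $G(n,\varepsilon)$ and $G^*(n,\varepsilon)$ be their suprema over all $A$ of order at most $n$ with gap $\varepsilon$, and all admissible $t$.

For $t=0$ we have $g=g^*=1$, since $0\le T(\hat A_J)\le T(\hat A)_J$. By Theorem 3.1, $g$ describes problems with a positive solution, and $g^*$ describes the slowest nondegenerate problem. We write

$$z_\varepsilon=1/(1-\varepsilon),\qquad\Lambda=\ln(1/\varepsilon).$$

The next estimate does not depend on the order of $A$.

**Lemma 3.2.** *Let $t$ be admissible, $J\subseteq\{2,\dots,n\}$ and $0\le x\le\frac12$. If a complex matrix $S$ satisfies $|S|\le x(\hat A_J)^{-1}F_J$, then the series $\ln\det(I+S)=\sum_{k\ge1}(-1)^{k-1}\operatorname{tr}(S^k)/k$ converges, and*

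$$|\ln\det(I+S)|\le-2\ln(1-x)\le3x.$$

*Proof.* Put $M=\hat A-F=V-|t|u^\top$. By Lemmas 2.1 and 3.1, $\rho(M^{-1}F)<1$ and $|S|\le x(M^{-1}F)_J$. So the series is dominated by that of $-\ln\det(I-xM^{-1}F)$.

Let $\psi(x)=u^\top(V-xF)^{-1}|t|$. On $[0,1]$ this is a power series with nonnegative coefficients, and $\psi(1)<1$ because $V-F-|t|u^\top$ is an M-matrix. Now

$$\det(I-xM^{-1}F)=\frac{\det(V-xF)}{\det V}\cdot\frac{1-\psi(x)}{1-\psi(0)}.$$

As $F\le|t|u^\top$, the first factor is at least $1-x\psi(0)\ge1-x$. The second is at least $1-x$ by convexity of $\psi$. □

The Schur complement of the first entry of $\tilde A[z]$ is

$$Q(z)=(\hat A-tu^\top)[z]+z\ell\,tu^\top. \tag{3.2}$$

By (2.1), for every $J\subseteq\{2,\dots,n\}$,

$$\frac{\det Q(z)_J}{\det\hat A_J}=\prod_\lambda\frac{1-z\lambda}{1-\lambda}, \tag{3.3}$$

where $\lambda$ runs over the eigenvalues of $T(\tilde A_{J\cup\{1\}})$. Consider the splitting

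$$Q=Q_0+E,\qquad Q_0(z)=V[z]-z\ell Y,\qquad E(z)=z\ell X-X[z].$$

**Lemma 3.3.** *The following hold.*

1) *$Q_0(z)=\Delta-B(z)$, where $\Delta$ is positive diagonal and $B$ is a matrix polynomial of degree at most $2$ with nonnegative coefficients. Also $Q_0(1)=\hat A$.*
2) *$|E(z)|\le3|z-1|F$ for $|z|\le\frac32$.*
3) *$Q_0(z_\varepsilon)$ is not an M-matrix. There is $z_0\in(1,z_\varepsilon]$ such that $Q_0(z)$ is an M-matrix for $0\le z<z_0$ and $\det Q_0(z_0)=0$.*

*Proof.* For 1), take $\Delta$ to be the diagonal of $V$. For 2), each entry of $X$ is multiplied by $z-1$ and by one of $1+(1-r)z$, $\ell$ and $(1-r)z$. For 3), note that $Q_0(z)\le\hat A[z]$ when $z\ge1$, and that $\hat A[z_\varepsilon]$ is a singular Z-matrix. Take the first $z_0>1$ with $\rho(\Delta^{-1}B(z_0))=1$. □

If $\tilde A$ is an M-matrix, then $F=0$ and $Q=Q_0$. Hence $1/z_0$ is an eigenvalue of $T(\tilde A)$, and $g\le1$. Any gain above $1$ therefore requires leaving the class of M-matrices.

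## 4. Comparison Theorems

We begin by showing that only about half of the eigenvalues can be close to $1$.

**Lemma 4.1.** *Let $Z$ be an H-matrix of order $n$, and $0<\eta<1$. At most $n/2+n\ln2/\ln(1/\eta)$ eigenvalues of $T(Z)$ satisfy $|1-\lambda|\le\eta$.*

*Proof.* Scale the rows so that $Z=I-L-U$. For $0\le y<1$, let $C(y)=\ell(y)|L|+y|U|$. The logarithmic series gives Ostrowski's inequality $|\det Z[y]|\ge\det(I-C(y))$.

In the graph with weights $C(y)$, let $\Phi_i(y)$ be the total weight of the walks that start at $i$ and end on their first return to $i$. This function is convex, and $\Phi_i(1)<1$. Every such walk has at least two steps. Differentiating its first and its last weight thus gives two different terms of $\Phi_i'$, so

$$\big(C'(I-C)^{-1}\big)_{ii}+\big((I-C)^{-1}C'\big)_{ii}\le\frac{\Phi_i'(y)}{1-\Phi_i(y)}\le\frac1{1-y}.$$

Summing over $i$ gives $-\frac{d}{dy}\ln\det(I-C)\le\frac{n}{2(1-y)}$. Since $\det(I-C(0))=1$,

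$$|\det(I-yT(Z))|\ge(1-y)^{n/2}.$$

Take $y=1-\eta$. If $n_1$ eigenvalues satisfy $|1-\lambda|\le\eta$, the left side is at most $2^n\eta^{n_1}$, and the result follows. □

**Theorem 4.1.** *If $\varepsilon\to0$, $n\ge3$ and $n=o(\Lambda/\varepsilon)$, then*

$$G(n,\varepsilon)=\frac{1+o(1)}{1-\varepsilon^{2/n}},$$

*uniformly in $r$ and $w$. In this range, $G\to1$ if $n/\Lambda\to0$, and $G\sim n/(2\Lambda)$ if $n/\Lambda\to\infty$.*

*Proof.* The lower bound is Example 5.2. For the upper bound, let $t$ be admissible with $g>1$. The eigenvalues $\lambda_k$ of $T(\tilde A)$ satisfy $|1-\lambda_k|\ge g\varepsilon$.

Let $1\le z<z_0$. The off-diagonal entries of $Q_0(z)$ are at most $z^2$ times those of $\hat A$ in modulus. Its principal minors are positive and at most those of $\hat A$. From Lemma 2.2,

$$0\le Q_0(z)^{-1}\le\frac{z_\varepsilon^{2n}}{\pi(z)}\hat A^{-1},\qquad\pi(z)=\frac{\det Q_0(z)}{\det\hat A}.$$

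Since $z_\varepsilon^{2n}=\varepsilon^{-o(1)}$, there is $z_1\in(1,z_0)$ with $\pi(z_1)=9\varepsilon z_\varepsilon^{2n}$. As $|E(z_1)|\le\frac92\varepsilon F$, Lemma 3.2 applies to $S=Q_0(z_1)^{-1}E(z_1)$ with $x=\frac12$, and gives $|\det(I+S)|\le4$. Also

$$\frac{|1-z_1\lambda_k|}{|1-\lambda_k|}=z_1\left|1-\frac{1-1/z_1}{1-\lambda_k}\right|\ge1-\frac{\varepsilon}{|1-\lambda_k|}.$$

Thus (3.3) yields

$$\prod_k\left(1-\frac\varepsilon{|1-\lambda_k|}\right)\le36\,\varepsilon z_\varepsilon^{2n}=\varepsilon^{1-o(1)}. \tag{4.1}$$

Put $\tau=-\ln(1-1/g)$. Every factor in (4.1) is at least $e^{-\tau}$, so $n\tau\ge\Lambda/2$. Hence $g\le1+1/\tau\le1+2n/\Lambda$, and $\eta=\sqrt{g\varepsilon}$ tends to $0$.

By Lemma 4.1, at most $(\frac12+o(1))n$ eigenvalues lie within $\eta$ of $1$. Each of the others contributes a factor at least $1-\eta/g\ge e^{-\eta\tau}$. So (4.1) gives $\tau\ge(1-o(1))2\Lambda/n$. The bound follows, since $1/g=1-e^{-\tau}$ is increasing and concave in $\tau$. □

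Just beyond the range of Theorem 4.1, at $n\sim\Lambda/\varepsilon$, the Gauss-Seidel spectral radius can be reduced to zero.

**Theorem 4.2.** *Let $r=w=1$, $n\ge3$ and $0<\varepsilon<1$. There exist an M-matrix of order $n$ with gap $\varepsilon$ and an admissible $t$ with $\rho(T(\tilde A))=0$ if and only if*

$$(1-\varepsilon)^{n-2}<\frac1{2n-3}. \tag{4.2}$$

*Proof.* Sufficiency is Example 5.1. For necessity, write $\hat A=\hat D-\hat L-\hat U$, and let $S$ be the lower triangular part of $tu^\top$, diagonal included. Then $Q(z)=\hat A[z]+(z-1)S$, and its determinant is constant by (3.3). Differentiating at $z=1$ and using (3.1),

$$\sum_{k\ge1}\operatorname{tr}T(\hat A)^k=\operatorname{tr}(\hat A^{-1}\hat U)=\operatorname{tr}(\hat A^{-1}S)\le u^\top\hat A^{-1}t_+<\tfrac12. \tag{4.3}$$

The first column of $T(\hat A)$ vanishes. Deleting it and the first row leaves a matrix $T_1\ge0$ of order $m=n-2$, with the same traces of powers and with spectral radius $\varrho=1-\varepsilon$. We claim that any such matrix satisfies

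$$\sum_{k\ge1}\operatorname{tr}T_1^k\ge\frac{m\varrho^m}{1-\varrho^m}. \tag{4.4}$$

This is a discounted form of Hunter's lower bound for Kemeny's constant [6], and we include a proof.

By continuity we may assume that $T_1$ is irreducible. Then $T_1/\varrho$ is diagonally similar to a stochastic matrix, with stationary distribution $(\pi_i)$. The return time $\tau_i$ to state $i$ has mean $1/\pi_i$. With $c=-\ln\varrho$, Jensen's inequality gives

$$\sum_{k\ge1}(T_1^k)_{ii}=\frac{\mathbb E\varrho^{\tau_i}}{1-\mathbb E\varrho^{\tau_i}}\ge\frac1{e^{c/\pi_i}-1}.$$

The function $x\mapsto1/(e^{c/x}-1)$ is convex for $x>0$, since its derivative is $c^{-1}(y/\sinh y)^2$ with $y=c/(2x)$. Summing over $i$ proves (4.4). Together, (4.3) and (4.4) give (4.2). □

We now turn to the worst-case gain. The idea is that fast convergence on every support makes $Q(z)$ insensitive to small diagonal perturbations, while a suitable diagonal perturbation imitates a change of $z$ in $Q_0$ alone.

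**Theorem 4.3.** *For every $p>0$ there is $\varepsilon_p>0$, independent of $r$ and $w$, such that for $\varepsilon\le\varepsilon_p$ and $3\le n\le\varepsilon^{-p}$,*

$$G^*(n,\varepsilon)\le\left(1+\frac{34\ln(n\Lambda)}{\Lambda}\right)^2.$$

*For $r=w=1$, $n\ge3\Lambda$ and small $\varepsilon$, we also have $G^*(n,\varepsilon)\ge1+\ln\Lambda/(6\Lambda)$.*

*Proof.* The last assertion is Example 5.3. For the upper bound, $\varepsilon$ is small and implied constants depend only on $p$. Put

$$N=n\Lambda,\qquad a=\frac{\ln N}{\Lambda},\qquad\text{so that}\quad\frac{\ln\Lambda}\Lambda\le a\le p+1.$$

Let $t$ be admissible with $g^*>1$, and set $K=\min\{g^*,\Lambda\}$ and $h=K\varepsilon$. It suffices to show that $K\le(1+34a)^2$, since this bound is less than $\Lambda$.

Use the variable $\xi$ given by $z=1+h(\xi-1)$. All eigenvalues in (3.3) have real part at most $1-h$. The set where $\operatorname{Re}(1/z)>1-h$ is the open disc with diameter $(0,1/(1-h))$. Therefore

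$$\det Q(z)_J\ne0\qquad\text{for all }J\text{ and }|\xi|\le2. \tag{4.5}$$

By Lemmas 2.1 and 3.1, after applying one positive diagonal similarity to $Q$, $Q_0$, $E$, $\hat A$ and $F$, we may assume that $(\hat A-2F)\mathbf 1>0$, where $\mathbf 1=(1,\dots,1)^\top$. Define

$$\omega_i=\sum_jB'_{ij}(1),\qquad W=\operatorname{diag}(\omega_i),\qquad\Pi(\xi,\delta)=\det\big(Q(z)+h\delta W\big).$$

Finally, let $m=\lceil\log_2(\varepsilon^{-1/3}N^3)\rceil=O(\Lambda)$ and $R=\varepsilon^{-1/(3m)}$. Then

$$R^m=\varepsilon^{-1/3},\qquad(R/2)^m\le N^{-3},\qquad\frac1{1-R/2}\le2m,\qquad\ln R\ge\frac{\ln2}{1+10a}. \tag{4.6}$$

*Step 1: ratios of principal minors.* Fix $i\in J$, and let

$$\chi(\xi)=\frac{\det Q(z)_{J\setminus\{i\}}}{\det Q(z)_J}.$$

Define $\chi_0$ in the same way from $Q_0$. We show that

$$h\omega_i|\chi(\xi)|\le2\Lambda^3\qquad\text{for }|\xi|\le R. \tag{4.7}$$

Both determinants in $\chi$ have degree at most $n$, by (3.3). From (4.5),

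$$\ln\frac{\chi(\xi)}{\chi(0)}=\sum_{k\ge1}c_k\xi^k,\qquad|c_k|\le\frac{2n}{k2^k}.$$

The function $1/\chi_0$ is a scalar Schur complement of $(\Delta-B(z))_J$. Expanding it in a Neumann series gives

$$\frac{\chi_0(\xi)}{\chi_0(0)}=\frac1{1-\Phi(\xi)},\qquad\Phi(\xi)=\sum_{k\ge1}\phi_k\xi^k,\quad\phi_k\ge0,\quad\Phi(1)<1.$$

Let $q_k$ and $c_k^0$ be the Taylor coefficients of $1/(1-\Phi)$ and $-\ln(1-\Phi)$. Expansion in powers of $\Phi$ shows that $0\le q_k\le kc_k^0$ for $k\ge1$.

For $|\xi|\le1$ we have $|z|\le1$, so $|(Q_0(z)_J)^{-1}|\le(\hat A_J)^{-1}$ and $|E(z)|\le6hF$. Apply Lemma 3.2 on $J$ and on $J\setminus\{i\}$. It shows that $\chi/\chi_0$ has an analytic logarithm of modulus at most $36h$ on this disc. Hence

$$|c_k-c_k^0|\le36h,\qquad|\chi(0)|\le2\chi_0(0).$$

By (4.6), it follows that

$$\sum_{m<k\le2m}q_kR^k\le2nmN^{-3}+72m^2h\varepsilon^{-2/3}<1. \tag{4.8}$$

This forces $\sum_{k\le m}\phi_kR^k<1$. Otherwise the numbers $\phi_kx^k$, $k\le m$, would form a probability distribution for some $0<x\le R$. A random walk from $0$ with these steps surely visits $(m,2m]$, and it visits $k$ with probability at most $q_kR^k$. This contradicts (4.8).

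The coefficients $c_1^0,\dots,c_m^0$ depend only on $\phi_1,\dots,\phi_m$. Therefore

$$\sum_{k\le m}c_k^0R^k\le e\sum_{k\le m}c_k^0\,(Re^{-1/m})^k\le-e\ln(1-e^{-1/m})\le e\ln(2m),$$

and so

$$\sum_{k\ge1}|c_k|R^k\le e\ln(2m)+36hm\varepsilon^{-1/3}+4nN^{-3}.$$

As $e<3$, we obtain $|\chi(\xi)|\le\Lambda^3\chi_0(0)$ for $|\xi|\le R$.

The M-matrix $Q_0(1-h)$ has positive row sums, and its $i$th row sum is at least $h\omega_i/2$. Hence $h\omega_i\chi_0(0)\le h\omega_i\,(Q_0(1-h)^{-1})_{ii}\le2$, which proves (4.7).

*Step 2: small diagonal perturbations.* Expand $\Pi$ in principal minors of $Q$, and apply (4.7) to one deleted index at a time. For $|\xi|\le R$ this gives

$$\left|\frac{\Pi(\xi,\delta)}{\det Q(z)}-1\right|\le(1+2\Lambda^3|\delta|)^n-1.$$

The right side is less than $1$ when $|\delta|\le N^{-4}$. With $R_1=R-N^{-4}>1$, we conclude that

$$\Pi(\zeta+\delta,\delta)\ne0\qquad\text{for }|\zeta|\le R_1,\ |\delta|\le N^{-4}. \tag{4.9}$$

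*Step 3: large diagonal perturbations.* With $R_0=1-\varepsilon^{1/4}$, we claim that

$$\Pi(\zeta+\delta,\delta)\ne0\qquad\text{for }|\zeta|\le R_0,\ |\delta|\le\varepsilon^{-1/4}. \tag{4.10}$$

Here $z=1+h\mu$ with $\mu=\zeta+\delta-1$. Thus $|E(z)|\le F$ and $h|\mu|^2\le\varepsilon^{1/4}\le\operatorname{Re}(\delta-\mu)$. For $k=0,1,2$,

$$|z|^k\le1+kh\big(\operatorname{Re}\mu+h|\mu|^2/2\big)\le1+kh\operatorname{Re}\delta.$$

Hence $\sum_j|B_{ij}(z)|\le\sum_jB_{ij}(1)+h\omega_i\operatorname{Re}\delta$, and

$$|\Delta_{ii}+h\delta\omega_i|-\sum_j\big(|B_{ij}(z)|+|E_{ij}(z)|\big)\ge\big((\hat A-F)\mathbf 1\big)_i>0.$$

Strict diagonal dominance proves (4.10).

*Step 4: a zero of $\Pi$.* Let $\kappa=\varepsilon(1+\varepsilon^{1/4})$. We show that $\hat A-\kappa W$ is not an M-matrix, by the convexity argument of Kingman [7]. Otherwise some $y>0$ satisfies

$$\sum_jB_{ij}(1)\,y_j/y_i<\Delta_{ii}-\kappa\omega_i\qquad\text{for all }i.$$

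Put $\vartheta=\sqrt\varepsilon$ and $z_2=z_\varepsilon^{1/\vartheta}=1+\vartheta+O(\varepsilon)$. Then $\sum_jB_{ij}(z_2)\le\Delta_{ii}+\omega_i(\vartheta+O(\varepsilon))$. Apply to each monomial of $B$ the inequality

$$z_\varepsilon^k(y_j/y_i)^{1-\vartheta}\le\vartheta z_2^k+(1-\vartheta)y_j/y_i.$$

We obtain

$$\sum_jB_{ij}(z_\varepsilon)(y_j/y_i)^{1-\vartheta}<\Delta_{ii}+\omega_i\big(\varepsilon+O(\varepsilon^{3/2})-(1-\vartheta)\kappa\big)\le\Delta_{ii}.$$

Thus $Q_0(z_\varepsilon)$ is an M-matrix, contrary to Lemma 3.3.

Since $\hat A$ is an M-matrix, there is therefore $\nu$ such that

$$\Pi(1,-\nu)=\det(\hat A-h\nu W)=0,\qquad0<\nu\le(1+\varepsilon^{1/4})/K\le2. \tag{4.11}$$

*Step 5: interpolation.* We use Hartogs' classical argument on radii of convergence. Expand

$$\frac1{\Pi(\zeta+\delta,\delta)}=\sum_{j\ge0}\psi_j(\zeta)\delta^j.$$

Each $\psi_j$ is analytic for $|\zeta|\le R_1$. By (4.9), (4.10) and Cauchy's estimates, there is $M$ independent of $j$ such that

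$$|\psi_j|\le M\varepsilon^{j/4}\ \text{ on }|\zeta|=R_0,\qquad|\psi_j|\le MN^{4j}\ \text{ on }|\zeta|=R_1.$$

Define $\alpha>0$ by $1+\nu=R_0^{1-\alpha}R_1^\alpha$, and suppose first that $\alpha\le1$. By Hadamard's three-circles theorem, the series at $\zeta=1+\nu$ has radius of convergence at least $\varepsilon^{-(1-\alpha)/4}N^{-4\alpha}$. By (4.11) this radius is at most $2$. Hence

$$\alpha\ge\frac{1-3/\Lambda}{1+16a}\ge\frac1{1+17a},$$

which is also true if $\alpha>1$. From (4.6) and (4.11),

$$\ln\Big(1+\frac1K\Big)\ge\frac{\ln2}{(1+10a)(1+17a)}-O(\Lambda^{-4})\ge\frac{\ln2}{(1+17a)^2}.$$

For $0<x\le1$ we have $2^{-x}\le1-x/2$, that is, $1/(2^x-1)\le2/x-1$. Consequently $K\le2(1+17a)^2-1\le(1+34a)^2$. □

## 5. Extremal Examples

The following examples complete the three proofs. All the matrices are irreducibly diagonally dominant Z-matrices with unit diagonal, hence M-matrices, and unlisted off-diagonal entries are zero. In each case $t\ge0$, so admissibility is equivalent to (3.1). By (2.1) and the Perron-Frobenius theorem, $A$ has gap $\varepsilon$ exactly when $z_\varepsilon$ is the least positive zero of $\det\hat A[z]$.

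**Example 5.1.** Let $r=w=1$, $\theta=(1-\varepsilon)^{n-2}$, and

$$a_{i,i+1}=-1\quad(1\le i<n),\qquad a_{n1}=-\theta.$$

From (3.2),

$$\det Q(z)=1-\theta z^{n-2}+(z-1)\sum_{i=2}^nt_iz^{i-2}.$$

Setting $t=0$ shows that the gap is $\varepsilon$. For $t_2=\dots=t_{n-1}=\theta$ and $t_n=0$, the determinant is the constant $1-\theta$. So $T(\tilde A)$ is nilpotent, as in deadbeat pole placement. Moreover,

$$u^\top\hat A^{-1}t=\frac{(n-2)\theta}{1-\theta},$$

which is less than $\frac12$ exactly when (4.2) holds. By the proof of Theorem 3.1, if $f_1>0$ and $x^*>0$, Algorithm 2.1 then reaches $x^*$ in finitely many steps from every starting vector. Table 1 lists some values of the threshold.

Table 1: The supremum $(2n-3)^{-1/(n-2)}$ of the Milaszewicz Gauss-Seidel radii that an admissible $t$ can reduce to zero.

| $n$ | 3 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Threshold | 0.3333 | 0.5228 | 0.7018 | 0.9475 | 0.9924 |

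**Example 5.2.** For $b,\theta\in(0,1)$, let $A$ have order $2m+1$, with

$$a_{12}=-1,\qquad a_{2j,2j+1}=-1,\qquad a_{2j+1,2j}=-b\qquad(1\le j\le m),$$

$$a_{2j+1,2j+2}=-(1-b)\quad(1\le j<m),\qquad a_{2m+1,1}=-\theta(1-b).$$

Put $d=1-bz\ell$ and $y=(1-b)z^2/d$. Then $\det A_{22}[z]=d^m$. The first row of $A_{22}[z]^{-1}$ has the entries $y^{j-1}/d$ and $zy^{j-1}/d$ in columns $2j$ and $2j+1$. As $Q(z)$ differs from $A_{22}[z]$ only in its first column,

$$\frac{\det Q(z)}{d^m}=1-\frac{\theta\ell}{z}y^m+\frac{t_2(\ell-1)}d+\frac{\ell(z-1)}d\sum_{j=1}^m(t_{2j}+zt_{2j+1})y^{j-1}. \tag{5.1}$$

The Sherman-Morrison formula at $z=1$ gives

$$u^\top\hat A^{-1}t=\frac{\sum_it_i}{(1-b)(1-\theta)}. \tag{5.2}$$

Choose

$$t_{2j}=\theta,\qquad t_{2j+1}=\theta\big(b(1-r)\mathbb 1_{j>1}+(1-b)\mathbb 1_{j<m}\big),$$

so that $0\le t_i\le\theta$. Direct calculation gives $\ell y/z-1=(z\ell-1)/d$ and, for $j\ge2$,

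$$\frac\ell z(y^j-y^{j-1})=\frac{\ell(z-1)}d\Big[\big(1+b(1-r)z\big)y^{j-1}+(1-b)zy^{j-2}\Big].$$

Thus (5.1) telescopes to

$$\det Q(z)=(1-\theta)\,d^m. \tag{5.3}$$

Now let $n$ and $\varepsilon$ be as in Theorem 4.1, and set

$$m=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad\Lambda'=\Lambda+2\ln\Lambda,\qquad g=\frac1{1-e^{-\Lambda'/m}}.$$

Since $m/\Lambda'\le g\le1+m/\Lambda'$, we have $g\varepsilon\to0$. Put $\sigma=1-g\varepsilon$ and $b=\sigma/\ell(1/\sigma)$. Then

$$d=(1-\sigma z)(1+\sigma'z)\quad\text{with }0\le\sigma'\le\sigma,\qquad1-b\ge g\varepsilon.$$

The function $\ell y^m/z$ increases on $(0,1/\sigma)$ and equals $1$ at $z=1$. Let $\theta$ be the reciprocal of its value at $z_\varepsilon$. By (5.1) with $t=0$, the gap of $A$ is $\varepsilon$. Furthermore,

$$y(z_\varepsilon)=\frac{(1-\sigma)(1+\sigma')}{(1-\varepsilon-\sigma)(1-\varepsilon+\sigma')}\ge\frac g{g-1},$$

so $\theta\le2e^{-\Lambda'}=2\varepsilon/\Lambda^2$. Hence (5.2) is at most $4\Lambda'/(\Lambda^2(1-\theta))$, and $t$ is admissible for small $\varepsilon$.

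By (5.3), the eigenvalues of $T(\tilde A)$ are $\sigma$, $-\sigma'$ and $0$. The gain is therefore exactly $g$. Finally $g\sim1/(1-\varepsilon^{2/n})$: both sides tend to $1$ when $n\le\sqrt\Lambda$, and otherwise $\Lambda'/m\sim2\Lambda/n$.

**Example 5.3.** Let $r=w=1$, and take the matrix of Example 5.2 with

$$m=\lceil\Lambda\rceil,\qquad\theta=(z_\varepsilon-1)/4.$$

For small $\varepsilon$ its order is at most $3\Lambda$. Choose $b\in(0,1-\varepsilon)$ such that

$$y(z_\varepsilon)=z_\varepsilon\,\frac{1-b}{1-b-\varepsilon}=(4/\varepsilon)^{1/m}.$$

Then the gap is $\varepsilon$, and $(1-b-\varepsilon)/\varepsilon\to1/(e-1)$.

Let $t_{2m+1}=(1-b)/4$ be the only nonzero entry of $t$. This is admissible by (5.2). If $J$ is a proper subset of $\{2,\dots,2m+1\}$, no cycle of $Q(z)_J$ uses the entry $(2m+1,2)$, so $\det Q(z)_J$ is a power of $d=1-bz$. For the full set, (5.1) gives

$$\det Q(z)=d^m\big(1+\Psi(z)\big),\qquad\Psi(z)=\frac{y^m(z-z_\varepsilon)}{4z}.$$

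Put $\kappa=\ln m/(5m)$ and $R=z_\varepsilon+\kappa\varepsilon<1/b$. On $[z_\varepsilon,R]$ we have $y'/y\le2/\varepsilon$, so $y(R)^m\le4m^{2/5}/\varepsilon$. For $|z|=R$, let $x=|z-R|/\varepsilon$. Then

$$|1-bz|^2=(1-bR)^2+(b/R)\varepsilon^2x^2\ge(1-bR)^2(1+x^2).$$

Hence, for small $\varepsilon$,

$$|\Psi(z)|\le m^{2/5}\frac{x+\kappa}{(1+x^2)^{m/2}}\le m^{2/5}(m^{-1/2}+\kappa)<1.$$

By the maximum principle, no principal minor of $Q(z)$ vanishes for $|z|\le R$. It follows from (3.3) that

$$g^*\ge\frac{1-1/R}{\varepsilon}=1+\frac{\kappa}{z_\varepsilon R}\ge1+\frac{\ln\Lambda}{6\Lambda}.$$

## 6. Conclusion

For problems with a positive solution, a generalised Hadjidimos preconditioner that yields an H-matrix can be faster, by an arbitrarily large factor, than every one that yields an M-matrix. We have found the asymptotically largest factor for $n=o(\Lambda/\varepsilon)$, and the exact threshold for a nilpotent Gauss-Seidel matrix. When the same preconditioner must serve every right-hand side with $f_1>0$, the factor is bounded for orders polynomial in $1/\varepsilon$, and is at most $1+o(1)$ for subpolynomial orders.

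These results concern asymptotic rates and scalar parameters $0\le r\le w\le1$. We have not determined $G$ when $n$ is comparable to $\Lambda/\varepsilon$, apart from the nilpotent Gauss-Seidel case, nor whether $G^*$ is bounded without a restriction on $n$.
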